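# What Post-Experiment Adjustments Reveal: Identifying Separable Payoffs from Rollout and Operational Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Predict–Adjust–Then–Rollout–Optimize (PATRO) approach, a firm shifts its experimental estimate once for the rollout decision and once for downstream operations. We ask what the optimal shifts reveal about the firm's payoff. We work in the Gaussian model with smooth separable payoffs, consisting of an increasing oracle payoff minus a loss that grows with the planning error on either side. The shifts are observed exactly, on a set of sample sizes whose reciprocals have a divergent sum. If the oracle payoff is known, the two shifts always determine the loss, by an explicit formula. The operational shift alone determines the loss up to scale if and only if, as a function of the posterior variance, it has a branch point in the complex right half-plane. For an open and dense set of payoffs such a branch point exists, the rollout shift and the oracle payoff determine the loss up to reflection, and the two shifts together determine the entire payoff up to scale. The newsvendor with normal demand is an exception to all three conclusions.

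## 1 Introduction

A firm that pilots an intervention in a few units must decide whether to adopt it and how to operate afterward. He, Yang and Zhang (2026) propose to handle both decisions by adding two data-independent constants to the posterior mean of the treatment effect. Their PATRO policy can be written as a table with one row for each sample size and two columns: a rollout adjustment and an operational adjustment. They compute the table from the payoff. We ask whether the payoff can be computed from the table.

Two situations motivate the question.

1. A franchisor tells its outlets how much to shift their plans after a pilot of any given size. Has it also disclosed its cost of misjudging demand?
2. An analyst sees only the hurdles that pilots of different sizes must clear. Can she infer how the firm corrects its operations after approval?

The obvious answer to both is no. Every symmetric loss has operational adjustment zero, which suggests that one column constrains only "half" of the loss. The standard newsvendor gives the same impression. We show that these cases are exceptional.

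We study the additively separable payoffs singled out by He et al., in which an oracle payoff $h$ is reduced by a loss $\ell$ from the planning error. Both functions are smooth and otherwise nonparametric (Assumption 1). Adjustments are observed exactly for all $n$ in a set with $\sum 1/n=\infty$. There are three findings.

First, there is an exact dichotomy for the operational column. Continue the adjustment to complex posterior variances with positive real part. If the continuation has a branch point, the column determines $\ell$ up to scale. Otherwise, infinitely many linearly independent losses share the column.

Second, given $h$, the rollout column is almost as informative. A branch point of the simplest kind leaves only $\ell$ and its mirror image. The rollout adjustments then determine the operational adjustments up to one overall sign.

Third, the two columns always determine $\ell$ when $h$ is known. For an open and dense set of payoffs, they determine both $h$ and $\ell$ up to a common scale.

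The proofs treat the posterior variance as time in the heat equation. The main analytic step shows that a zero of a solution cannot escape to infinity while it is continued over a disc of complex times. The only obstruction to continuation is therefore a collision of zeros. At a collision, Schur's irreducibility theorem for Hermite polynomials determines the solution one Taylor coefficient at a time.

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 treat single and dual adjustments. Section 6 gives examples and Section 7 concludes. Proofs are in the Appendix.

## 2 Literature Review

Our question connects two streams: the recovery of losses from decisions, and inverse problems for the zeros of heat flows.

### 2.1 Post-Estimation Adjustment and Loss Recovery

Albert et al. (2025) derive curvature-based corrections to plug-in decisions. He et al. (2026) add the rollout stage and prove that PATRO is Bayes optimal for separable payoffs. The fact that an optimal Gaussian forecast is the mean plus a function of the variance goes back to Granger (1969) and Christoffersen and Diebold (1997). These papers solve the forward problem.

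For the inverse problem, Elliott, Komunjer and Timmermann (2005) estimate parametric losses from forecasts. The closest nonparametric work is Lieli and Stinchcombe (2013), who show that generic losses are recoverable when the forecaster's conditional distributions vary sufficiently. In our setting all beliefs are Gaussian and their means carry no information about the loss. Only one scalar varies. We determine exactly when this is enough within our class of losses.

### 2.2 Zeros of Heat Flows

Yuille and Poggio (1985) show that almost all polynomial signals are determined up to scale by the zero crossings of their Gaussian smoothings. Hummel and Moniot (1989) add gradients along the crossings. The uniqueness part of our Theorem 3 rests on the same idea of supplying Cauchy data.

Allen and Kon (2014) recover exponentially decaying signals from their zero sets at scales with a nonzero limit point, using the fact that zero sets of Hermite polynomials are not nested. They also show that recovery can fail under algebraic decay, or when the scales tend to zero. Our data are smooth with one sign change, but they may grow, and our scales do tend to zero. We use Hermite zeros at a complex collision, and we obtain a necessary and sufficient condition. Theorem 1 uses minimum values without their locations. A related question, for persistence data of a diffusing signal, is studied by Pineda Montoya et al. (2026).

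The local splitting of a multiple zero (Lemma 1) is known; see Poláčik and Šverák (2006, Lemma 3.1). Hall et al. (2023) study the motion of zeros in complex time. To our knowledge, the continuation result in Lemma 2 and Theorems 1, 2 and 4 are new.

## 3 The Model

### 3.1 Estimation and Payoffs

The treatment effect has prior $\tau\sim\mathcal N(m_0,v_0)$. After an experiment of size $n$, the posterior is $\mathcal N(\tilde m,v_n)$, where $v_n^{-1}=v_0^{-1}+\lambda n$ and $\lambda>0$ depends on the design. Ex ante, $\tilde m$ is a nondegenerate normal variable. The observer knows $v_n$.

If the firm rolls out and plans for the effect $\hat\tau^o$, its surrogate net reward is
$$\Pi(\hat\tau^o\mid\tau)=n\{h(\tau)-\ell(\hat\tau^o-\tau)\}.$$
Otherwise it receives zero.

Let $\mathcal G$ be the space of $f\in C^\infty(\mathbb R)$ such that $\sup_z|f^{(k)}(z)|e^{-\epsilon z^2}<\infty$ for all $k\ge0$ and $\epsilon>0$. These seminorms define its topology.

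**Assumption 1.** The functions $h,\ell\in\mathcal G$ satisfy:

- (i) **Increasing oracle payoff:** $h(0)=0$, $h'>0$ and $h(+\infty)=+\infty$.
- (ii) **Costly errors:** $\ell(0)=0$, $\ell''(0)>0$ and $y\ell'(y)>0$ for $y\ne0$.

*Remarks.* Every "loss" and "payoff" below satisfies Assumption 1, including the alternatives that the observer must rule out. We require more smoothness than He et al., but allow nonconvex losses and exponential growth. Multiplying $(h,\ell)$ by a positive constant changes no decision.

### 3.2 Adjustment Schedules

PATRO rolls out when $\tilde m+\delta_n^r>0$ and plans for $\tilde m+\delta_n^o$. The pair $(\delta_n^r,\delta_n^o)$ jointly minimizes prior expected regret.

For $f\in\mathcal G$, define
$$Pf(y,v)=\frac1{\sqrt{2\pi v}}\int_{\mathbb R} f(z)e^{-(y-z)^2/(2v)}dz .$$
This function is holomorphic on $\mathbb C\times\mathbb C_+$, where $\mathbb C_+=\{\operatorname{Re}v>0\}$. It solves the heat equation $w_v=w_{yy}/2$. Write $U=P\ell$ and $H=Ph$. For $v>0$, define real numbers $\gamma(v)$, $R(v)$ and $\mu(v)$ by
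$$U_y(\gamma(v),v)=0,\qquad R(v)=U(\gamma(v),v),\qquad H(\mu(v),v)=R(v). \tag{1}$$
Thus $R$ is the least posterior expected loss and $\mu$ is the break-even posterior mean. We call $\gamma$ and $-\mu$ the operational and rollout *schedules*. A set $N$ of sample sizes is *rich* if $\sum_{n\in N}1/n=\infty$. For example, the set of all large even numbers is rich.

**Proposition 1 (Schedules).**

1. Equations (1) define unique real-analytic functions, and $R'=U_{yy}(\gamma,v)/2>0$. The unique optimal adjustments are $\delta_n^o=\gamma(v_n)$ and $\delta_n^r=-\mu(v_n)$.
2. Put $b=1/(2v)$. For each $\epsilon>0$ there is $B$ such that $\gamma/v$, $\mu/v$, $R/v$ and $R'(v)$ extend to bounded holomorphic functions on $\{\operatorname{Re}b>\epsilon,\ |b|>B\}$.
3. If two payoffs have the same operational (respectively rollout) adjustments on a rich set, they have the same operational (respectively rollout) schedule.

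## 4 What a Single Adjustment Reveals

Both results of this section depend on the behavior of $\gamma$ at complex variances. Let $\mathrm{He}_k$ denote the probabilists' Hermite polynomial.

**Definition 1.** A loss is *regular* if $\gamma$ extends holomorphically to $\mathbb C_+$, and *singular* otherwise.

A point $(y_*,v_*)\in\mathbb C\times\mathbb C_+$ is a *branch point* if $\gamma$ can be continued along a path in $\mathbb C_+$, starting on the positive axis, until it is given near $v_*$ by a convergent series
$$\gamma=y_*+\xi s+\gamma_2s^2+\cdots,\qquad v=v_*-s^2,\qquad \xi\neq0. \tag{2}$$
Its *order* $k$ is the multiplicity of $y_*$ as a zero of $U_y(\cdot,v_*)$. A branch point of order two is a *fold*.

**Proposition 2 (Branch Points).** A loss is singular if and only if it has a branch point. At a branch point of order $k$, we have $\mathrm{He}_k(\xi)=0$, and hence $k\ge2$.

In particular, a loss is regular whenever $U_y=U_{yy}=0$ has no solution in $\mathbb C\times\mathbb C_+$.

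### 4.1 The Rollout Adjustment

**Theorem 1 (Identification from $\delta^r_n$).** Fix $h$ and a rich set $N$. Suppose $\ell$ has a branch point of order $k$. If $k$ is odd, suppose also that $\ell$ is not the restriction of an entire function with a nonzero imaginary period.

1. At most $k$ losses have the same rollout adjustments as $\ell$ on $N$.
2. If the branch point is a fold, these losses are exactly $\ell(y)$ and $\ell(-y)$.

The reflection is unavoidable, because exchanging the costs of over- and underestimation leaves $R$ unchanged.

### 4.2 The Operational Adjustment

**Theorem 2 (Identification from $\delta^o_n$).** Let $N$ be rich.

1. If $\ell$ is singular, every loss with the same operational adjustments on $N$ is a positive multiple of $\ell$.
2. If $\ell$ is regular, infinitely many linearly independent losses, not necessarily convex, have the same operational schedule as $\ell$.

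When $h(\tau)=p\tau$, we have $\mu=R/p$. Scaling $p$ to one gives the following consequence.

**Corollary 1 (Each Adjustment Determines the Other).** Restrict attention to linear oracle payoffs, with unknown slope, and suppose $\ell$ has a fold. The rollout adjustments on a rich set determine the operational schedule up to sign. The operational adjustments on a rich set determine the rollout schedule up to a positive factor.

**Intuition.** For each real variance, the first-order condition balances the two sides of the loss but leaves their common shape free. At a fold, the optimal plan meets a second, complex stationary point, and the two exchange places as $v$ circles $v_*$. A competing loss that satisfies the first-order condition on the real axis must therefore satisfy it at both points. The second condition removes the remaining freedom.

## 5 What the Dual Adjustments Reveal

### 5.1 Known Oracle Payoff

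**Theorem 3 (Inversion).** Fix $h$.

1. The dual adjustments on a rich set determine every loss. With $R(v)=H(\mu(v),v)$, for all large $B$ and all $z\ne0$,
$$\ell'(z)=\frac{\operatorname{sgn}z}{2i\sqrt\pi}\int_{B-i\infty}^{B+i\infty}b^{-3/2}\,R'\!\Big(\frac1{2b}\Big)\exp\Big\{b\Big[z-\gamma\Big(\frac1{2b}\Big)\Big]^2\Big\}\,db. \tag{3}$$
2. If $N$ is not rich, two distinct convex losses have the same dual adjustments on $N$.

### 5.2 Unknown Oracle Payoff

**Theorem 4 (Generic Identification).** There is an open and dense set $\mathcal O$ of payoffs $(h,\ell)$ with the following properties.

1. For every payoff in $\mathcal O$, the loss has a fold, so Theorems 1(2) and 2(1) apply.
2. If $(h,\ell)\in\mathcal O$, every payoff with the same dual adjustments on a rich set equals $(ch,c\ell)$ for some $c>0$.
3. The set $\mathcal O$ contains every payoff whose $h$ is linear and whose loss has a fold. It is also dense among payoffs with convex loss.

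The alternatives in part 2 need not lie in $\mathcal O$. The oracle payoff is identified because a fold gives $\mu$ a singularity of type $(v_*-v)^{3/2}$. Two oracle payoffs with the same $R$ and $\mu$ would yield a solution of the heat equation that vanishes along $\mu$. No nonzero solution has a zero curve with such a singularity.

## 6 Examples

### 6.1 Quadratic Mismatch Cost with an Exponential Penalty

For $c>0$, let
$$\psi_c(y)=y^2/2+c(e^y-1-y).$$
Then $U_y=y-c+ce^{y+v/2}$. Writing $w=c-\gamma$ gives
$$v=2(w+\log w-c-\log c),\qquad U_{yy}(\gamma,v)=1+w .$$
A branch point requires $w=-1$, and hence $\operatorname{Re}v_*=-2(1+c+\log c)$. By Proposition 2, the loss is regular if $ce^c\ge1/e$.

If $ce^c<1/e$, follow $w=e^{i\vartheta}$ for $0\le\vartheta\le\pi$. The variance starts on the positive axis and stays in $\mathbb C_+$. The derivative $dv/dw$ first vanishes at $w=-1$, where $d^2v/dw^2=-2$. This is a fold.

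The operational adjustments therefore identify $\psi_c$ up to scale, among all losses, exactly when $ce^c<1/e$, that is, $c<0.278\ldots$. A weak asymmetry reveals the whole loss, while a strong one does not.

### 6.2 Inventory Management with Normal Demand

In the newsvendor model of He et al., $h(\tau)=p\tau$ and
$$\ell'(y)=(c_u+c_o)\{\Phi(z_{CR}+y/\sigma)-\Phi(z_{CR})\},\qquad \Phi(z_{CR})=\frac{c_u}{c_u+c_o}.$$
Here $\Phi$ is the standard normal distribution function. Solving (1) gives
$$\gamma=z_{CR}\big(\sqrt{\sigma^2+v}-\sigma\big),\qquad \mu=q\big(\sqrt{\sigma^2+v}-\sigma\big),\qquad q=\frac{(c_u+c_o)\Phi'(z_{CR})}{p}.$$

All three generic conclusions fail here:

- The loss is regular, so the operational schedule does not identify it.
- The rollout schedule depends on the costs only through $q$, so it is compatible with every critical ratio.
- Adding a positive multiple of $\Phi(q+\tau/\sigma)-\Phi(q)$ to $h$ changes neither schedule.

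The failure is fragile. The losses $\ell(y)+L^{3/2}\psi_{1/4}(y/L)$ converge to $\ell$ as $L\to\infty$. After the rescaling $f\mapsto L^{-3/2}f(L\,\cdot)$, they equal $\psi_{1/4}+O(L^{-1/2}|y|)$. By the stability step in Appendix A.5, they have a fold for all large $L$.

## 7 Conclusion

For generic smooth separable payoffs, the PATRO table encodes the payoff up to scale, and with a linear oracle payoff each column nearly determines the other. The familiar closed-form newsvendor gives a misleading picture of how much the adjustments reveal.

These are identification results for exact observations at infinitely many sample sizes. We make no claim of stable recovery from a finite or rounded table, and we do not treat nonseparable payoffs. Two questions remain open. One is a necessary and sufficient condition for identification from the rollout column. The other is whether that column alone generically determines $h$ as well.

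## Appendix: Proofs

Throughout, $b=1/(2v)$ and $F_f(a,b)=\int f(z)e^{az-bz^2}dz$, so that
$$Pf(va,v)=\sqrt{b/\pi}\;e^{-va^2/2}F_f(a,b). \tag{4}$$
Two facts follow for $f\in\mathcal G$. For $v$ in a compact subset of $\mathbb C_+$, both $Pf$ and $\partial_yPf$ are bounded by $e^{C(1+|y|)^2}$. If $f\not\equiv0$, then $Pf(\cdot,v)\not\equiv0$ for every $v$, by uniqueness of the Fourier transform.

We use two classical results.

**Schur's theorem** (Schur 1929, 1931). Write $\mathrm{He}_{2m}(x)=A_m(x^2)$ and $\mathrm{He}_{2m+1}(x)=xB_m(x^2)$. For $m\ge1$, the polynomials $A_m$ and $B_m$ are irreducible over $\mathbb Q$. They are monic and pairwise distinct, so *distinct Hermite polynomials have no common nonzero root*.

**Minimum modulus theorem** (Levin 1980, Chapter I, Theorem 11). Let $f$ be holomorphic on $|y|\le2eS$, with $f(0)=1$ and maximum modulus $M$. Let $0<\eta\le3e/2$. Then $\log|f|\ge-(2+\log\frac{3e}{2\eta})\log M$ on $|y|\le S$, outside discs whose radii sum to at most $4\eta S$.

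### A.1 Proof of Proposition 1

*Part 1.* For $b>0$, the function $F_{\ell'}(\cdot,b)$ has derivative $\int z\ell'(z)e^{az-bz^2}dz>0$ and limits $\pm\infty$. Hence $U(\cdot,v)$ has one real critical point, a nondegenerate global minimum.

The function $H(\cdot,v)$ has positive derivative and increases from $h(-\infty)<0$ to $+\infty$. Since $R>0$, the root $\mu$ exists and is unique. The implicit function theorem gives analyticity, and $R'=U_v=U_{yy}/2$.

The posterior expected reward per unit from rollout is $H(\tilde m,v_n)-U(\delta^o,v_n)$. The stated pair therefore maximizes the reward for every $\tilde m$. It is unique because $\tilde m$ has full support.

*Part 2.* Let $f\in\mathcal G$ with $f(0)=0$. Put $b'=b-\epsilon/2$ and $f_a(z)=f(z)e^{az-\epsilon z^2/2}$. For bounded complex $a$, the functions $f_a$ form a bounded set of Schwartz functions. We have $|e^{-x}-1+x|\le|x|^2/2$ when $\operatorname{Re}x\ge0$, so
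$$\sqrt{\frac{b'}\pi}\int f_ae^{-b'z^2}dz=\frac1{2\pi}\int\hat f_a(\omega)e^{-\omega^2/(4b')}d\omega=\frac{f_a''(0)}{4b'}+O(|b|^{-2}).$$
By (4), uniformly for bounded $a$ as $|b|\to\infty$ in $\operatorname{Re}b>\epsilon$,
$$v^{-1}Pf(va,v)=af'(0)+\tfrac12f''(0)+O(|v|). \tag{5}$$

Take $f=\ell'$. By Rouché's theorem, for large $|b|$ the left side has exactly one zero $a$ within distance one of $-\ell'''(0)/(2\ell''(0))$. This zero is holomorphic in $b$. For real $b$ it is real, by uniqueness, and so equals $\gamma/v$.

Taking $f=\ell$ and $f=\ell''-\ell''(0)$ shows that $R/v$ and $R'$ tend to $\ell''(0)/2$. The same Rouché argument, applied to $v^{-1}\{H(va,v)-R\}$, gives the claim for $\mu/v$.

*Part 3.* The difference of the two schedules, divided by $v$, is bounded and holomorphic on a half-plane $\operatorname{Re}b>B$. It vanishes at $b_n=(v_0^{-1}+\lambda n)/2$ for large $n\in N$. Since $\sum1/b_n=\infty$, these zeros violate the Blaschke condition, so the difference vanishes identically. Analyticity extends the equality to all $v>0$. ∎

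### A.2 Zeros at Complex Variance

Let $w$ be a holomorphic solution of the heat equation near $(y_*,v_*)$, and put $c_j=\partial_y^jw(y_*,v_*)/j!$. Regrouping its Taylor series gives, for bounded $x$ and small $s$,
$$w(y_*+sx,\,v_*-s^2)=\sum_{j\ge0}c_j\mathrm{He}_j(x)s^j. \tag{6}$$

**Lemma 1 (Local Splitting).** Suppose $w(\cdot,v_*)$ has a zero of multiplicity $k\ge1$ at $y_*$. Then the nearby zeros of $w(\cdot,v_*-s^2)$ are given by $k$ convergent series $y_*+\xi s+\cdots$, one for each root $\xi$ of $\mathrm{He}_k$. The series with $\xi=0$, if present, is even in $s$.

*Proof.* Divide (6) by $s^k$. At $s=0$ the quotient is $c_k\mathrm{He}_k(x)$, whose roots are simple. The implicit function theorem gives $k$ solutions $x(s)$, and by Rouché's theorem they account for all nearby zeros. The equation is invariant under $(x,s)\mapsto(-x,-s)$, so the solution with $x(0)=0$ is odd. ∎

**Lemma 2 (No Escape).** Let $u=Pf$ with $0\not\equiv f\in\mathcal G$. Let $D$ be an open disc with $\overline D\subset\mathbb C_+$, and let $\zeta$ be holomorphic on $D$ with $u(\zeta(v),v)=0$. Then $\zeta$ is bounded. Near each $v_*\in\partial D$, it coincides on $D$ with one of the series of Lemma 1.

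*Proof.* Write $D=\{|v-c|<r\}$ and $\nu(v)=|\zeta'(v)|/(1+|\zeta(v)|)$. We claim that $\nu(v)(r-|v-c|)^{3/4}$ is bounded. Integration along radii then bounds $\log(1+|\zeta|)$. Suppose the claim fails.

*Step 1: a fast, nearly straight piece of the zero curve.* We select points as in Zalcman (1975). Let $r_j\uparrow r$, and let $\hat v=\hat v_j$ maximize $\nu(v)(r_j-|v-c|)^{3/4}$ on $|v-c|\le r_j$. Put $m=\nu(\hat v)$ and $X=1+|\zeta(\hat v)|$. The maxima diverge, so $m\to\infty$ and $m^{-4/3}=o(r_j-|\hat v-c|)$. Below, $j$ is large and constants do not depend on $j$.

On the disc $|v-\hat v|\le m^{-4/3}$ we have $\nu\le2m$. So $\log(1+|\zeta|)$ differs from $\log X$ by at most $2m^{-1/3}$ there. It follows that $1+|\zeta|\le2X$ and $|\zeta'|\le3mX$ on this disc.

Write $\zeta'(\hat v)=mXe^{-i\theta}$. For $0\le x\le1$, set
$$T(x)=\hat v+e^{2i\theta}m^{-3/2}x,\qquad Y(x)=\zeta(T(x)).$$
Then $Y'=Le^{i\theta}p$, where $L=m^{-1/2}X$ and $p(x)=\zeta'(T(x))/\zeta'(\hat v)$. Cauchy's estimate gives $p\to1$ and $p'\to0$ uniformly.

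*Step 2: the solution is very small behind the moving zero.* The function $w(x,t)=u(Y(x),T(t))$ satisfies $w(t,t)=0$ and $|w|+|w_x|\le e^{CX^2}$. With $A=p^{-2}$ and $\varepsilon=1/(2m^{1/2}X^2)$, it solves
$$w_t=\varepsilon\{(Aw_x)_x-\tfrac12A'w_x\}.$$

Put $\kappa=1/(9\varepsilon)$, $\omega=e^{\kappa(2x-t)}$ and $E(t)=\int_0^t\omega|w|^2dx$. We have $\operatorname{Re}A\ge\frac12$ and $|2\kappa A+A'/2|\le3\kappa$. Integrate by parts. The boundary terms at $x=t$ vanish, and the term at $x=0$ is at most $e^{CX^2}$. Hence
$$E'\le e^{CX^2}-\kappa E-\varepsilon\int_0^t\omega|w_x|^2+6\varepsilon\kappa\int_0^t\omega|w||w_x|\le e^{CX^2}+(9\varepsilon\kappa^2-\kappa)E=e^{CX^2}.$$
Since $E(0)=0$ and $\omega(x,1)\ge e^{\kappa/2}$ for $x\ge3/4$,
$$\int_{3/4}^1|w(x,1)|^2dx\le\exp\{CX^2-m^{1/2}X^2/9\}. \tag{7}$$

*Step 3: it cannot be that small.* By compactness, $\max_{|y|\le1}|u(y,v)|$ has a positive lower bound on $\overline D$. Apply the minimum modulus theorem to $u(\cdot,T(1))$, centered and normalized at a point attaining this maximum. Take $S=3X$ and $\eta=m^{-1/2}/1200$.

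The exceptional discs have radii summing to at most $L/100$. Since $\operatorname{Re}(e^{-i\theta}Y')\ge L/2$, the set of $x$ for which $Y(x)$ lies in these discs has measure at most $1/25$. For every other $x$, we have $|w(x,1)|\ge\exp(-CX^2\log m)$. This contradicts (7) as $m\to\infty$, and the claim follows.

*Step 4: boundary points.* The cluster set of the bounded function $\zeta$ at $v_*$ is nonempty and connected. It lies in the discrete zero set of $u(\cdot,v_*)$, so it is a single point $y_*$. The series of Lemma 1 take distinct values for small $s\ne0$. By connectedness, $\zeta$ agrees with one of them near $v_*$. ∎

**Proof of Proposition 2.** If $\ell$ is regular, every continuation of $\gamma$ is holomorphic at $v_*$, which excludes (2).

Suppose $\ell$ is singular. The discs $\{|v-1|<r|v+1|\}$, $0<r<1$, exhaust $\mathbb C_+$, so there is a largest one to which $\gamma$ extends. At some boundary point it has no holomorphic extension. By Lemmas 1 and 2, it has the form (2) there. Lemma 1 also gives $\mathrm{He}_k(\xi)=0$. ∎

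### A.3 Proof of Theorem 1

At a branch point of order $k$, write $\eta(s)$ for the series (2). Apply (6) to $U$. Then $c_1=\dots=c_k=0\ne c_{k+1}$, and the continuation of $R$ is
$$\mathcal R(s)=U(\eta(s),v_*-s^2)=c_0+c_{k+1}\mathrm{He}_{k+1}(\xi)s^{k+1}+O(s^{k+2}). \tag{8}$$
The coefficient of $s^{k+1}$ is nonzero.

**Lemma 3 (Critical Values).** Let $U$ and $\tilde U$ be holomorphic solutions of the heat equation near $(0,v_*)$. Suppose $U_y(\cdot,v_*)$ and $\tilde U_y(\cdot,v_*)$ both have a zero of multiplicity $k$ at $0$. Let $\eta$ and $\tilde\eta$ be the series of Lemma 1 for $U_y$ and $\tilde U_y$ attached to the same nonzero root $\xi$. If $U(\eta(s),v_*-s^2)\equiv\tilde U(\tilde\eta(s),v_*-s^2)$, then $U=\tilde U$.

*Proof.* By (8), the coefficients $c_j$ and $\tilde c_j$ agree for $j\le k+1$. Suppose they first differ at $j=k+1+d$, where $d\ge1$. Put
$$\Psi(x,s)=\sum_{i>k}c_i\mathrm{He}_i(x)s^{i-k-1},$$
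and define $\tilde\Psi$ likewise. Then $\tilde\Psi-\Psi=(\tilde c_j-c_j)\mathrm{He}_j(x)s^d+O(s^{d+1})$.

The points $\eta(s)/s$ and $\tilde\eta(s)/s$ are critical points of $\Psi(\cdot,s)$ and $\tilde\Psi(\cdot,s)$. They are nondegenerate, because $\mathrm{He}_{k+1}''(\xi)=(k+1)\mathrm{He}_k'(\xi)\ne0$. They therefore differ by $O(s^d)$, which changes the value of $\Psi$ by only $O(s^{2d})$.

The two critical values thus differ by $(\tilde c_j-c_j)\mathrm{He}_j(\xi)s^d+O(s^{d+1})$. This is nonzero by Schur's theorem, a contradiction. ∎

We now prove the theorem.

*Step 1: $\mathcal R$ is not even.* For even $k$, this follows from (8). Suppose $k$ is odd and $\mathcal R$ is even. The solution $U(2y_*-y,v)$ has the critical curve $2y_*-\eta(-s)=y_*+\xi s+\cdots$, with critical value $\mathcal R(-s)=\mathcal R(s)$. By Lemma 3, $U$ is symmetric about $y_*$.

If $y_*$ were real, uniqueness of the real minimizer would make $\gamma$ constant, and $\ell$ would be regular. So $y_*$ is not real. By conjugation, $U$ is also symmetric about $\bar y_*$, and it has the imaginary period $2(y_*-\bar y_*)$.

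By the heat equation, the Fourier expansion of $U$ has the form $\sum_{j\in\mathbb Z}d_je^{j\alpha y+j^2\alpha^2v/2}$ with $\alpha$ real. It converges absolutely for all $y$. Letting $v\downarrow0$ shows that $\ell=\sum d_je^{j\alpha y}$ is entire with the same period. This case is excluded.

*Step 2: every competitor reaches the branch point.* Let $\tilde\ell$ have the same rollout adjustments on $N$. Proposition 1(3) and (1) give $\tilde R=R$.

Choose a small disc $D$ with $v_*\in\partial D$, and a branch of $s$ on it, so that $\gamma=\eta(s)$ and $R'\ne0$ on $D$. Let the continuation path end at the center of $D$. Zeros of $R'$ are isolated, so we may perturb the path to avoid them. The identities
$$\tilde U_y(\tilde\gamma,v)=0,\qquad\tilde U(\tilde\gamma,v)=R,\qquad\tilde U_{yy}(\tilde\gamma,v)=2R'$$
persist under continuation.

Consider a germ of $\tilde\gamma$ at the center of a disc in $\mathbb C_+$ on which $R$ is holomorphic and $R'\ne0$. This germ extends to the whole disc. Otherwise, Lemmas 1 and 2 would give a multiple zero of $\tilde U_y$ over a point of its circle of convergence, and $R'$ would vanish there.

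A finite chain of such discs continues $\tilde\gamma$ along the path and over $D$. By Lemma 2, $\tilde\gamma=\tilde y_*+\tilde\xi s+\cdots$ near $v_*$. If $\tilde\xi=0$, this series is even, and hence so is $\mathcal R$. Thus $\tilde\xi\ne0$. Comparing orders of vanishing in (8) shows that this branch point also has order $k$.

*Step 3: counting.* Each competitor now has an associated root $\tilde\xi$ of $\mathrm{He}_k$. Suppose two competitors share a root, and let their branch points be $(y_1,v_*)$ and $(y_2,v_*)$. Lemmas 3 and 1 give
$$U_1(y_1+\cdot,\cdot)=U_2(y_2+\cdot,\cdot),\qquad \gamma_1-\gamma_2=y_1-y_2 .$$
Continue the second identity back to the positive axis and let $v\downarrow0$. Both schedules tend to zero, so $y_1=y_2$ and the two losses coincide. There are therefore at most $k$ competitors.

Finally, $\ell(-y)$ has the same $R$ as $\ell$. It differs from $\ell$, because even losses are regular. This settles the case $k=2$. ∎

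### A.4 Proofs of Theorems 2 and 3

**Lemma 4 (Prescribed Zero Curve).** Let $a$ and $\phi$ be holomorphic on $\operatorname{Re}b>B_0\ge0$. Suppose that on each half-plane $\operatorname{Re}b\ge B>B_0$, the function $a$ is bounded and $\phi=O(|b|^{-3/2})$. Define
$$g(z)=\frac{\operatorname{sgn}z}{2\pi i}\int_{B-i\infty}^{B+i\infty}\phi(b)e^{bz^2-a(b)z}db. \tag{9}$$
Then $g$ does not depend on $B$, and $|g(z)|\le C_Be^{Bz^2+C_B|z|}$. For real $\beta>B_0$,
$$F_g(a(\beta),\beta)=0,\qquad\partial_aF_g(a(\beta),\beta)=\phi(\beta).$$

*Proof.* Cauchy's theorem gives independence of $B$, and the bound is immediate. Take $B<\beta$ and put $\Delta=a(\beta)-a(b)$. By Fubini's theorem, the two quantities equal $\frac1{2\pi i}\int\phi K_0\,db$ and $\frac1{2\pi i}\int\phi K_1\,db$, where
$$K_0=2\int_0^\infty\sinh(\Delta z)e^{-(\beta-b)z^2}dz=\sum_{j\ge0}\frac{j!\,\Delta^{2j+1}}{(2j+1)!\,(\beta-b)^{j+1}},$$
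$$K_1=2\int_0^\infty z\cosh(\Delta z)e^{-(\beta-b)z^2}dz=\sum_{j\ge0}\frac{j!\,\Delta^{2j}}{(2j)!\,(\beta-b)^{j+1}}.$$
Both $\Delta$ and $\Delta/(\beta-b)$ are bounded and holomorphic on $\operatorname{Re}b\ge B$. The series show that the same holds for $K_0$ and $K_1-1/(\beta-b)$. Closing the contour to the right gives the result. ∎

**Proof of Theorem 2(1).** Let $\tilde\ell$ have the same operational adjustments on $N$. By Propositions 1(3) and 2, both $U_y$ and $\tilde U_y$ vanish along a series (2) of some order $k$.

Choose $c$ so that $w=\tilde U_y-cU_y$ has $c_k=0$ in (6). If $w\not\equiv0$, let $c_j$ be its first nonzero coefficient. Substituting (2) gives $\mathrm{He}_j(\xi)=0$ with $j\ne k$. This contradicts Schur's theorem. Hence $\tilde\ell=c\ell$, and necessarily $c>0$. ∎

**Proof of Theorem 2(2).** Put $a(b)=2b\gamma(1/(2b))$. This function is holomorphic on $\mathbb C_+$ and real on the positive axis. By Proposition 1(2), it is bounded on every half-plane $\operatorname{Re}b\ge\epsilon$. Lemma 4 supplies many functions $g$ with $Pg(\gamma(v),v)=0$. We must find one that has the sign of $z$ for large $|z|$.

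*Step 1: building blocks.* For $j\ge1$, define the real functions
$$I_j(z)=\frac1{2\pi i}\int_{B-i\infty}^{B+i\infty} b^{-j-1}e^{-\sqrt b}e^{bz^2-a(b)z}db .$$
Taking $B=\epsilon$ gives
$$|I_j(z)|\le C_\epsilon\epsilon^{-j}e^{\epsilon z^2+C_\epsilon|z|}. \tag{10}$$
We claim that, as $|z|\to\infty$, uniformly over $j$ with $\beta:=j/z^2\ge\epsilon$,
$$I_j(z)=\frac{e^j\beta^{-j}}{\sqrt{2\pi j}}\,e^{-\sqrt\beta-a(\beta)z}\Big\{e^{-\beta a'(\beta)^2/2}+o(1)\Big\}. \tag{11}$$

Substitute $b=\beta(1+it/\sqrt j)$. The factor in braces is then $(2\pi)^{-1/2}$ times the integral over $t\in\mathbb R$ of
$$(1+it/\sqrt j)^{-j-1}e^{it\sqrt j}\;e^{\sqrt\beta-\sqrt b}\;e^{-z(a(b)-a(\beta))}.$$
On this line, Cauchy's estimates give $|a'|\le C/\beta$ and $|a''|\le C/\beta^2$. Also $|\sqrt b-\sqrt\beta|\le|t|/|z|$ and $\operatorname{Re}\sqrt b\ge\sqrt\beta$. For bounded $t$, the integrand therefore equals $\exp\{-t^2/2-it\operatorname{sgn}(z)\sqrt\beta\,a'(\beta)\}+o(1)$.

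For all $t$, its modulus is at most $(1+t^2/j)^{-j/2}e^{C\min(|t|,\sqrt j)}$. When $j\ge4$, the quantity $(1+t^2/j)^{-j/4}$ is bounded both by $2^{-\min(t^2,j)/4}$ and by $(1+t^2/4)^{-1}$. The modulus is thus at most $C/(1+t^2)$, and dominated convergence proves (11).

*Step 2: a sum that is positive at infinity.* Since $\beta a'(\beta)^2$ is bounded for $\beta\ge\epsilon$, (11) shows that $I_j(z)>0$ whenever $j\ge\epsilon z^2$ and $|z|$ is large. Let $Q(z)=\sum_j\max(-I_j(z),0)$. By (10), for each $\epsilon<1$ and large $|z|$,
$$Q(z)\le C_\epsilon z^2\exp\{\epsilon\log(e/\epsilon)z^2+C_\epsilon|z|\}.$$
Hence $Q(z)\le e^{o(z^2)}$.

Let $M(z)\le e^{o(z^2)}$ be any positive function. For a fixed integer $q\ge1$ and $j=\lceil z^2/q\rceil$, (11) gives $q^{-j}I_j(z)=\exp\{z^2/q+O(|z|)\}$. This exceeds $Q(z)+M(z)$ for $|z|\ge Z_q$, and we may take $Z_q\uparrow\infty$. Define
$$\rho_j=\frac1{\min\{q:\ j\le Z_{q+1}^2+1\}},\qquad\phi(b)=e^{-\sqrt b}\sum_{j\ge1}\rho_j^jb^{-j-1}.$$
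Since $\rho_j\to0$, Lemma 4 applies with $B_0=0$. It gives $g=\operatorname{sgn}(z)\sum_j\rho_j^jI_j$.

Suppose $Z_q\le|z|<Z_{q+1}$. The term with $j=\lceil z^2/q\rceil$ has $\rho_j\ge1/q$, and the other terms sum to at least $-Q(z)$. So $\operatorname{sgn}(z)g(z)\ge M(z)$ for all $|z|\ge Z_1$.

*Step 3: new losses.* The factor $e^{-\sqrt b}$ allows us to differentiate (9) any number of times. Letting $B\to\infty$ shows that every one-sided derivative at zero vanishes. Taking $B$ small shows that $g\in\mathcal G$.

For small $t>0$, the function $\ell'+tg$ has the sign of $z$. Therefore $\ell+t\int_0^{\cdot} g$ is a loss, and by Lemma 4 its operational schedule is $\gamma$. Given any $f_1,\dots,f_d\in\mathcal G$, the choice $M=(1+|z|)(1+\sum|f_i'|)$ produces such a loss outside their span. ∎

**Proof of Theorem 3.** *Part 1.* By Proposition 1(3), the data determine $\gamma$ and $\mu$, and hence $R$. Put $a(b)=2b\gamma$. By (4) and $U_{yy}=2R'$,
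$$\phi(b):=\partial_aF_{\ell'}(a(b),b)=\sqrt\pi\,b^{-3/2}e^{b\gamma^2}R' .$$
By Proposition 1(2), Lemma 4 applies on a half-plane. The resulting $g$ is the right side of (3).

The difference $F=F_g-F_{\ell'}$ solves $F_b=-F_{aa}$, and $F=F_a=0$ along $(a(\beta),\beta)$. Along this curve,
$$\frac d{d\beta}\partial_a^jF=a'\,\partial_a^{j+1}F-\partial_a^{j+2}F .$$
By induction, every $a$-derivative of $F$ vanishes on the curve. So $F(\cdot,\beta)\equiv0$, and $g=\ell'$ away from zero.

*Part 2.* Suppose $\sum_{n\in N}1/n<\infty$. Let $k$ be the inverse Laplace transform of
$$e^{-\sqrt{b+1}}\prod_{n\in N}\frac{b_n-b}{b_n+b+2}.$$
The product converges and is bounded by one on $\operatorname{Re}b>-1$. So $k$ is real, nonzero and smooth. It vanishes on $(-\infty,0]$, and all its derivatives decay exponentially.

The function $f(z)=|z|k(z^2)$ is an even Schwartz function, flat at zero, with $\int f(z)e^{-b_nz^2}dz=0$ for $n\in N$. For small $t\neq0$, both $y^2$ and $y^2+tf(y)$ are convex losses. Both have $\gamma=0$ and $R(v_n)=v_n$ on $N$. ∎

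### A.5 Proof of Theorem 4

Let $\mathcal O$ be the set of payoffs for which $(\gamma,\mu)$ can be continued jointly, along a path in $\mathbb C_+$, to convergent series in $s$ at a fold $(y_*,v_*)$, with $H_y(\mu_*,v_*)\ne0$. Here $\mu_*$ is the value of $\mu$ at $s=0$.

Part 1 holds by definition. If $h(\tau)=p\tau$, then $\mu=R/p$ and $H_y=p$, so every fold qualifies.

*Identification.* Let $(\tilde h,\tilde\ell)$ have the same dual adjustments on a rich set. By Theorem 2(1), we may rescale it so that $\tilde\ell=\ell$. Then $W=P(h-\tilde h)$ vanishes along $(\mu(v),v)$ and along its continuation.

Write $\mu=\mu_*+\mu_1s+\mu_2s^2+\cdots$. By (8),
$$H(\mu,v_*-s^2)=c_0+r_3s^3+O(s^4),\qquad r_3\ne0 .$$
Comparing coefficients gives $\mu_1=0$ and $\mu_3=r_3/H_y(\mu_*,v_*)\ne0$. If $h\ne\tilde h$, Lemma 1 applied to $W$ says that a zero series without a linear term is even. This contradicts $\mu_3\ne0$, so $h=\tilde h$.

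*Stability.* Let $(h,\ell)\in\mathcal O$. Let $(h_j,\ell_j)$ be payoffs with $(H_j,U_j)\to(H,U)$ locally uniformly on $\mathbb C\times\mathbb C_+$. We show that they eventually lie in $\mathcal O$. Convergence in $\mathcal G$ implies this kind of convergence, so it follows that $\mathcal O$ is open.

At the fold, $U_{yv}=U_{yyy}/2\ne0$ and $H_y\ne0$. Near $(y_*,v_*,\mu_*)$, the solutions of
$$U_y(y,v)=0,\qquad H(m,v)=U(y,v)$$
therefore form a graph $(v,m)=(V(y),M(y))$, with $V'(y_*)=0\ne V''(y_*)$. For large $j$, the perturbed equations define graphs $(V_j,M_j)\to(V,M)$ over a fixed small disc. By Hurwitz's theorem, $V_j'$ has a simple zero $y_j\to y_*$.

Choose the continuation path to end on the graph at a point other than the fold, and to avoid the isolated zeros of $U_{yy}(\gamma,v)H_y(\mu,v)$. By compactness and the implicit function theorem, $(\gamma_j,\mu_j)$ continues along this path and converges uniformly to $(\gamma,\mu)$. It therefore ends on the perturbed graph. Continuing along that graph toward $y_j$ reaches a fold at which $(H_j)_y\ne0$.

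*Density.* Fix a payoff $(h,\ell)$ and put $\psi=\psi_{1/4}$. By Section 6.1, $(\mathrm{id},\psi)\in\mathcal O$.

Choose a smooth, odd, nondecreasing function $\theta$ that equals $y$ on $[-1,1]$, is constant on each side of $[-3,3]$, and satisfies $|\theta(y)|\le\min(|y|,2)$. Choose $\chi\in C_c^\infty$ with values in $[0,1]$ and equal to one on $[-1,1]$. For $K\ge1$, set
$$\Lambda=K\Big(1+\max_{|y|\le2K}|\ell'(y)|\Big).$$
Define $h_K$ and $\ell_K$ by $h_K(0)=\ell_K(0)=0$ and
$$h_K'(y)=\chi(y/K)h'(y)+\{1-\chi(y/K)\}\Lambda,\qquad\ell_K'(y)=\ell'(K\theta(y/K)).$$

These functions form a payoff that agrees with $(h,\ell)$ on $[-K,K]$. The family is bounded in $\mathcal G$, because $\Lambda\le e^{o(K^2)}$ and $\Lambda$ enters only where $|y|\ge K$. Hence $(h_K,\ell_K)\to(h,\ell)$. Moreover, $h_K(y)-\Lambda y$ is bounded and $|\ell_K(y)|\le\Lambda|y|/K$.

Now put $\hat\ell_K(y)=\ell_K(y)+\Lambda L\,\psi(y/L)$. For fixed $K$, the added term tends to zero in $\mathcal G$ as $L\to\infty$, since $\psi(0)=\psi'(0)=0$. Choose $L=L_K$ so large that $(h_K,\hat\ell_K)\to(h,\ell)$ and $\sup|h_K(y)-\Lambda y|\le\Lambda L/K$.

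The rescaling $f\mapsto f(L\,\cdot)/(\Lambda L)$ and its inverse preserve $\mathcal O$, because $\mathbb C_+$ is invariant under dilation. This rescaling sends $(h_K,\hat\ell_K)$ to
$$\big(y+O(1/K),\ \ \psi(y)+O(|y|/K)\big).$$
By the stability step, $(h_K,\hat\ell_K)\in\mathcal O$ for large $K$. If $\ell$ is convex, so is $\hat\ell_K$. ∎
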